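# Approximate global design of looped pipe networks under down-closed families of loadings

Claude

*Autonomous unpublished manuscript*

We study the least-cost design of a water or gas network whose heads must stay within given intervals under every loading of a given family. The number of loops is arbitrary. We assume that the family is down-closed, that the head intervals have a common part, and that all links share one subadditive price list with no ceiling on conductance. In expected polynomial time we compute a feasible design and a dual bound whose ratio is $O(\rho^\sigma\log^{3+3\sigma}N)$, or $O(\rho^\sigma\log^{1+2\sigma}N)$ on planar graphs. Here $\rho$ measures the spread of the head intervals, $N$ is the number $n$ of nodes times the ranges of the distances and loads, and $\sigma\le1$ depends on the head-loss law and the prices. For power-law prices it is NP-hard to lower the exponent of $\rho$, to achieve the ratio $o((\log N/\log\log N)^\sigma)$ when $\rho=1$, or to achieve $n^{\sigma-\delta}$ when the family is not down-closed.

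*Key words:* Global optimization, duality gap, water distribution networks, potential-based flows, robust network design, approximation algorithms.

## Introduction

The design of a pipe network leads to the following nonconvex program. Let $G=(V,E)$ be a connected graph with $n\ge2$ nodes and link lengths $\ell_e>0$. A *design* cuts each link into finitely many segments and installs a conduit in each: a pipe, a bundle of parallel pipes, or nothing. A conduit has a conductance $\kappa\ge0$ and a price per unit length. A minimal conductance $\kappa_e^0\ge0$ is prescribed on link $e$. Heads $h\in\mathbb R^V$ produce on $e=uv$ the flow

$$q_e=a_e\,\mathrm{sign}(h_u-h_v)\,|h_u-h_v|^{1/\alpha},\qquad a_e=\Big(\int_e\kappa^{-\alpha}\Big)^{-1/\alpha},\tag{1}$$

where $a_e=0$ if some segment is empty. The exponent $\alpha\ge1$ is $1.852$ for water and $2$ for gas.

A *loading* is a vector $b\in\mathbb R^V$ with sum zero. Its *entries* are the nodes with $b_v>0$, its *exits* are those with $b_v<0$, and its *size* is $b^+(V)=b^-(V)$. Heads *realize* $b$ if the net outflow under (1) at each node $v$ is $b_v$. Given a compact family $U\neq\{0\}$ of loadings and intervals $I_v$, the problem is

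$$(\mathrm W)\qquad \inf\{\text{cost of the design}:\ \text{every } b\in U \text{ is realized by heads with } h_v\in I_v\ \ \forall v\}.$$

The split-pipe model of Alperovits and Shamir [2] is of this kind. It was one of the two applications that led Ben-Tal, Eiger and Gershovitz [5] to their partition principle; see also [8]. For fixed loop flows the model is a linear program, and partitioning the space of loop flows reduces the Lagrangian duality gap. That space must have small dimension, since even a crude bound can require a number of parts exponential in the number of loops (Example 1). We ask how small a gap can be certified in polynomial time when the numbers of loops and loadings are unrestricted.

For disjoint $A,B\subset V$, let $g(A,B)$ be the largest size of a loading in $U$ that has all its entries in one of the two sets and all its exits in the other. Let $c(\kappa)$ be the least price of a conduit of conductance at least $\kappa$. We make three assumptions.

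(A1) $U$ is *down-closed*: if $b\in U$ and $b'$ is a loading with each $b'_v$ between $0$ and $b_v$, then $b'\in U$. The function $g$ is computable in polynomial time.

(A2) The intervals $I_v$ contain a common interval of length $H>0$ and lie in a common interval of length $\rho H$.

(A3) The function $c$ is finite and subadditive, and $c(t\kappa)\le 2t^\theta c(\kappa)$ for $t\ge1$, where $0<\theta\le1$. A conduit of conductance at least $\kappa$ and price at most $2c(\kappa)$ can be found in polynomial time.

For a water network fed by one reservoir, down-closedness is no restriction (Section 6). It also holds for the nominations allowed by booked entry and exit capacities in a gas network.

Assumption (A3) holds with $\theta=1$ for every finite catalogue if parallel pipes are allowed. Indeed, copies of the most economical pipe in an optimal bundle cost at most $2c(\kappa)$. It also holds for *power-law prices*, by which we mean that every conductance $\kappa$ is available at price $\kappa^\theta$.

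We treat $\alpha$ and $\theta$ as fixed rationals and take logarithms to base 2. Let $m_0$ be the least positive value of $g(\{u\},\{v\})$. Let $M\ge2$ be a given number such that all loadings in $U$ have size at most $Mm_0$. Let $\Delta$ be the ratio of the largest to the smallest distance between distinct nodes. Put

$$\sigma=\theta/\alpha,\qquad N=n\Delta M.$$

Our main result is an algorithm that returns a feasible design and a number $L$ with

$$L\le\inf(\mathrm W)\le\text{cost of the design}\le O(\rho^\sigma\log^{3+3\sigma}N)\cdot L.\tag{2}$$

In Section 1 we replace the hydraulic equations, for all loadings at once, by a condition that is monotone in the conductances. Section 2 derives a dual bound from this condition. Section 3 constructs a system of routes, and Section 4 sizes them and proves (2). Section 5 shows that, for power-law prices, the factor $\rho^\sigma$, a power of $\log N$ and down-closedness are all needed. Section 6 treats water networks. For linear prices and one reservoir it determines the best exponent of the logarithm; in the other cases that exponent remains open. Pumps, ceilings on conductance and link-dependent catalogues are not covered.

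Design with discrete diameters is NP-hard [22]. Exact methods are developed in [6, 18], and for uncertain loads in [20]; they have no polynomial time bound. Approximation guarantees are known for the effective resistance between two nodes [7] and for the total loss in a spanning tree [21]. We know of none for looped networks with head constraints under several loadings. Without head constraints the problem is one of buy-at-bulk design, which can be reduced to a random tree [3, 9]. Here every tree can be polynomially too expensive (Example 2).

Several of our tools are borrowed. Section 1 uses capacities in the manner of Maz'ya [15] and the level-set iteration of Stampacchia [19]. Section 2 combines the series estimate of Nash-Williams [17] with moat packing [14]. The routes follow the cover hierarchies of [4] and the padded trees of [12]. Relaxing an equilibrium condition and then scaling up is used for traffic networks in [11].

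## 1. Removing the flow variables

Orient the links arbitrarily and write $\nabla_ef=f_u-f_v$ for $e=uv$. For a given design, let

$$\mathcal E(f)=\sum_e a_e|\nabla_ef|^{1+1/\alpha},\qquad \mathrm{cap}(A,B)=\min\{\mathcal E(f):\ f=1\text{ on }A,\ f=0\text{ on }B\}.$$

Both cap and $g$ are symmetric. If $h$ realizes $b$ with flow $q$, then

$$\sum_v b_vf_v=\sum_e q_e\nabla_ef\qquad\forall f\in\mathbb R^V.\tag{3}$$

By (A1),

$$g(A,B)\ge\min\{b^+(A),\,b^-(B)\}\qquad\forall b\in U.\tag{4}$$

We shall also use the *maximum principle*. On a connected component of the links with $a_e>0$, a nonconstant $h$ attains its maximum at an entry, because the set of maximizers has positive outflow. Likewise it attains its minimum at an exit.

For $\eta>0$ consider the condition

$$(\mathrm C_\eta)\qquad \mathrm{cap}(A,B)\ge\eta^{-1/\alpha}g(A,B)\quad\text{for all disjoint }A,B\subset V.$$

**Theorem 1.** *Assume* (A1) *and* (A2).

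(i) *Every feasible design satisfies* $(\mathrm C_{\rho H})$.

(ii) *If a design satisfies* $(\mathrm C_\eta)$, *then every $b\in U$ is realized by heads with*

$$\max h-\min h\le2^{\alpha+1}\eta\log 2M.$$

**Proof.** (i) Let $b\in U$ have size $m>0$, entries in $A$ and exits in $B$. Let $h$ be admissible heads realizing it. By (3), $\mathcal E(h)=\sum b_vh_v\le m\rho H$. If $f=1$ on $A$ and $f=0$ on $B$, then (3) and Hölder's inequality give

$$m\le\sum_e a_e|\nabla_eh|^{1/\alpha}|\nabla_ef|\le\mathcal E(h)^{1/(\alpha+1)}\,\mathcal E(f)^{\alpha/(\alpha+1)}.$$

Hence $\mathcal E(f)\ge m(\rho H)^{-1/\alpha}$.

(ii) Let $0\ne b\in U$. For an entry $u$ and an exit $v$, (4) shows that $g(\{u\},\{v\})$ is positive, hence at least $m_0$. By $(\mathrm C_\eta)$, all entries and exits therefore lie in one component of the links with $a_e>0$. On this component the convex function $\frac{\alpha}{\alpha+1}\mathcal E(h)-\sum b_vh_v$ has a minimizer, and the minimizer realizes $b$. Give all other nodes one of the values it takes.

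Let $t_0$ be the least value of $h$ for which the first of the following inequalities holds:

$$b^-(\{h\le t_0\})\ge b^+(\{h>t_0\}),\qquad b^+(\{h\ge t_0\})\ge b^-(\{h<t_0\}).\tag{5}$$

The second then holds by minimality. Put $S(t)=b^+(\{h>t\})$ and $\tau=2^\alpha\eta$.

Suppose that $t\ge t_0$ and $S(t+\tau)>0$. Let $A=\{h>t+\tau\}$ and $B=\{h\le t\}$. By (5), $b^-(B)\ge S(t+\tau)$. In particular $A$ contains an entry and $B$ an exit, so by (4),

$$g(A,B)\ge\max\{S(t+\tau),\,m_0\}.$$

The function $f=\min\{1,(h-t)^+/\tau\}$ is $1$ on $A$ and $0$ on $B$. It satisfies $|\nabla_ef|\le|\nabla_eh|/\tau$ and $\nabla_ef\,\nabla_eh\ge0$. Hence

$$\mathrm{cap}(A,B)\le\mathcal E(f)\le\tau^{-1/\alpha}\sum_eq_e\nabla_ef=\tau^{-1/\alpha}\sum_vb_vf_v\le\tau^{-1/\alpha}S(t).$$

Together with $(\mathrm C_\eta)$, this gives

$$\max\{S(t+\tau),\,m_0\}\le\tfrac12S(t).$$

Thus $S(t_0+k\tau)>0$, for an integer $k\ge1$, implies $m_0\le2^{-k}Mm_0$. So no entry has head above $t_0+\tau\log2M$, and by the maximum principle no node does. Exchanging the roles of entries and exits and using the second inequality in (5), we get $\min h\ge t_0-\tau\log 2M$. □

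Enlarging a pipe can destroy feasibility, but it preserves $(\mathrm C_\eta)$. Theorem 1 therefore bounds a Braess-type paradox: under (A1), no enlargement of a network multiplies its worst head range by more than $2^{\alpha+1}\log2M$.

## 2. Bounding the cost from below

We now regard each link as a segment of length $\ell_e$, so that distance is defined between all points of the network. For nonempty $A\subset V$ and $r>0$ let

$$B(A,r)=\{v\in V:\mathrm{dist}(v,A)\ge r\},\qquad Z(A,r)=\{x:0<\mathrm{dist}(x,A)<r\}.$$

We call $Z(A,r)$ a *collar* and assign it the weight

$$w(A,r)=\frac r2\;c\!\left(g\big(A,B(A,r)\big)\Big(\frac r{2\rho H}\Big)^{1/\alpha}\right).\tag{6}$$

**Lemma 1.** *Under* (A1)–(A3), *every feasible design spends at least $w(A,r)$ inside $Z(A,r)$.*

**Proof.** Write $B=B(A,r)$, and let $k_0$ be the argument of $c$ in (6). We may assume $k_0>0$. For $0<t<r$, let $k(t)$ be the sum of $\kappa(x)$ over the finitely many points $x$ at distance $t$ from $A$. Let $T=\{t:k(t)<k_0\}$, and suppose that its measure $|T|$ exceeds $r/2$. Define

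$$f(x)=|\{t\in T:\ t\ge\mathrm{dist}(x,A)\}|\,/\,|T|.$$

Then $f=1$ on $A$ and $f=0$ on $B$. Hölder's inequality on a link gives

$$a_e|\nabla_ef|^{1+1/\alpha}\le\int_e\kappa|f'|^{1+1/\alpha}.$$

Since $\mathrm{dist}(\cdot,A)$ has slope $\pm1$ almost everywhere, summing over the links yields

$$\mathrm{cap}(A,B)\le|T|^{-1-1/\alpha}\int_Tk(t)\,dt<k_0(r/2)^{-1/\alpha}=(\rho H)^{-1/\alpha}g(A,B).$$

This contradicts Theorem 1(i). So $k(t)\ge k_0$ on a set of measure at least $r/2$. As $c$ is nondecreasing and subadditive, the cost inside the collar is at least $\int_0^rc(k(t))\,dt\ge\frac r2c(k_0)$. □

For a finite list of collars $Z_i$ with weights $w_i$, consider the linear program

$$(\mathrm D)\qquad\max_{y\ge0}\Big\{\sum_iw_iy_i:\ \sum_{i:\,x\in Z_i}y_i\le1\ \text{ for every point }x\Big\}.$$

Multiplying the inequalities of Lemma 1 by $y_i$ and adding them, we obtain weak duality.

**Theorem 2.** *Under* (A1)–(A3), $\inf(\mathrm W)\ge\max(\mathrm D)$. □

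For power-law prices we record a consequence of (1) and Jensen's inequality. A link of length $\ell$ that carries flow $q$ with head loss $\eta>0$ costs at least

$$\ell^{1+\sigma}|q|^\theta\eta^{-\sigma},\tag{7}$$

and a uniform pipe attains this value.

**Example 1.** We show that the partition bound of [5] can need exponentially many parts. Join each of $p$ consumers of unit demand to a reservoir by two links of unit length, and allow a head loss of 1. The pipes have conductances $1$ and $\varepsilon=1/(2p)$, and price equals conductance. By (7), the optimum is at least $p$. The two flows to consumer $j$ are $q_j$ and $1-q_j$. Let $\delta=\varepsilon/(1+\varepsilon)$.

Consider a part $Q_i$ of the flow space that meets $\{\delta,1-\delta\}^p$, and suppose its points in that set vary in exactly $k$ coordinates. The dual constraints of [5] are imposed column by column for all $q\in Q_i$. So the dual value is at most the cost of any solution in which each link uses its own $q\in Q_i$.

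In a varying coordinate, both links can take flow $\delta$ and the thin pipe. In any other coordinate, one pipe of each kind suffices. The dual value is thus at most $p-k+1$. A bound of $p/R$ forces $k\le p+1-p/R$ in every part, and so requires at least $2^{p/R-1}$ parts.

## 3. Constructing the routes

A *main* is a triple $(A_i,r_i,P_i)$, consisting of a nonempty *core* $A_i\subset V$, a *width* $r_i>0$ and a path $P_i$ in $G$ of length $|P_i|$. Write $B_i=B(A_i,r_i)$ and $Z_i=Z(A_i,r_i)$. The main *separates* two nodes if one lies in $A_i$ and the other in $B_i$.

A list of mains is a *$(\lambda,\nu,K)$-system*, where $\lambda,\nu,K\ge1$, if:

(R1) $0<|P_i|\le\lambda r_i$ for every $i$;

(R2) every point lies in $Z_i$ for at most $\nu$ indices $i$;

(R3) any two distinct nodes $u,v$ have a *route*, that is, a sequence of at most $K$ distinct mains that separate $u$ and $v$ and whose paths, joined end to end, lead from $u$ to $v$.

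The definition involves neither loadings nor prices. In the two constructions below, all paths are shortest paths, and mains whose path has length zero are discarded. We write $V(v,r)$ for the set of nodes within distance $r$ of $v$, and $d_0$ for the least distance between distinct nodes.

A *$(\beta,\tau)$-cover at scale $r$* is a family of node sets of diameter at most $\beta r$, such that each node lies in at most $\tau$ of them and each $V(v,r)$ lies in one of them. Such covers can be computed in polynomial time at every scale. One can take $\beta,\tau=O(\log n)$ in all weighted graphs [4], and $\beta,\tau=O(1)$ in weighted graphs excluding a fixed minor [1].

**Lemma 2.** *From $(\beta,\tau)$-covers with $\beta\ge1$, one obtains in polynomial time a system with $\lambda=4\beta^2$, $\nu=O(\tau^2\log2\Delta)$ and $K=O(\log2\Delta)$.*

**Proof.** Let $s_j=(2\beta)^jd_0/2$ for $0\le j\le J$, where $s_J$ is the first of these numbers to exceed twice the diameter of $V$. Take a cover $\mathcal C_j$ at scale $s_j$, using the singletons for $j=0$. Choose a centre in each set. Assign to each node $v$ a set $C_j(v)\in\mathcal C_j$ containing $V(v,s_j)$. The core of $C\in\mathcal C_j$ is $\{v:C_j(v)=C\}$.

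For each $j<J$ and each $C\in\mathcal C_j$ with nonempty core, create one main for every $C'\in\mathcal C_{j+1}$ that contains the centre of $C$. This main has the core of $C$, width $s_j/2$, and a path joining the two centres. Its length is at most $\beta s_{j+1}=4\beta^2(s_j/2)$, which gives (R1).

If a point lies in the collar of this main, then an end of its link lies in $C$. So each point lies in at most $2\tau^2$ collars per level, which gives (R2).

Given $u\ne v$, let $j$ be the first level at which one of them, say $v$, has distance less than $s_j/2$ from the core containing the other. Then $1\le j\le J$. At each lower level, every main whose core contains $u$ or $v$ separates them.

For $i<J$, the centre of $C_i(u)$ is within $\beta s_i=s_{i+1}/2$ of $u$, so it lies in $C_{i+1}(u)$. Mains therefore lead from $u$ to the centre of $C_j(u)$, and likewise from $v$ to the centre of $C_{j-1}(v)$. The latter centre is within $s_j/2$ of $v$, hence within $s_j$ of the core of $C_j(u)$, and so it lies in $C_j(u)$. One more main of level $j-1$ completes the route. Thus (R3) holds with $K=2J$. □

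In general graphs, randomization gives better parameters. We use the following result of Mendel and Naor [16, Lemma 3.1]. For every $s>0$ one can sample in polynomial time a partition of $V$ into parts of diameter at most $s$ such that, for all $v$ and $0<t\le s/8$,

$$\Pr[V(v,t)\text{ lies in one part}]\ge\left(\frac{|V(v,s/8)|}{|V(v,s)|}\right)^{16t/s}.\tag{8}$$

**Lemma 3.** *In every graph, a system with $\lambda=O(\log n)$, $\nu=O(\log n\log2\Delta)$ and $K=O(\log2\Delta)$ can be found in expected polynomial time.*

**Proof.** Let $\beta=56\ln n$ and $s_j=8^jd_0/2$ for $0\le j\le J$, where $s_J$ is the first of these numbers to reach the diameter of $V$. Sample independent partitions $\Pi_j$ at the scales $s_j$ for $j<J$, and let $\Pi_J=\{V\}$. Let $X$ be the set of nodes $v$ for which $V(v,s_j/\beta)$ lies in one part of $\Pi_j$ for every $j$. The product of the bounds (8) telescopes, so

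$$\Pr[v\in X]\ge n^{-16/\beta}\ge3/4.$$

The cores of level $j$ are the nonempty intersections of $X$ with the parts of the common refinement of $\Pi_j,\dots,\Pi_J$. Those of level $0$ are singletons. Distinct cores of level $j$ are more than $s_j/\beta$ apart. Choose a centre in each core. Give each core of level $j<J$ a main of width $s_j/(2\beta)$, whose path joins its centre to the centre of the core of level $j+1$ containing it.

Then (R1) holds with $\lambda=16\beta$, and the collars of one level are disjoint. For $u,v\in X$, the mains whose cores contain exactly one of $u,v$ form a route of at most $2J$ mains.

A given pair lies in $X$ with probability at least $1/2$. Take the union of $\lceil2\log n\rceil$ independent copies of the construction. With probability at least $1/2$, every pair lies in one of the sets $X$. This is easily checked, and we repeat until it holds. □

**Example 2.** A single tree cannot replace these systems. Take a cycle of $n$ unit links, power-law prices and $I_v=[0,1]$. Let $U$ consist of the loadings that send at most one unit between the ends of one link. Unit conductances are feasible and cost $n$. A loop-free design must send one unit along $n-1$ links, so by (7) it costs at least $(n-1)^{1+\sigma}$.

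## 4. An algorithm for problem (W)

*Step 1.* Construct a $(\lambda,\nu,K)$-system. For each main compute $g_i=g(A_i,B_i)$ and $w_i=w(A_i,r_i)$.

*Step 2.* Put $\eta=H/(2^{\alpha+1}\log2M)$ and $\kappa_i=2g_i(K|P_i|/\eta)^{1/\alpha}$.

*Step 3.* (DESIGN) Along each link $e$, install one conduit of conductance at least

$$k_e=\kappa_e^0+\sum_{i:\,e\in P_i}\kappa_i$$

and price at most $2c(k_e)$.

*Step 4.* (BOUND) Return $L=\max\big\{\sum_e\ell_ec(\kappa_e^0),\ \nu^{-1}\sum_iw_i\big\}$.

**Note.** Roots and values of $c$ need only be computed within a factor of 2, rounding up in the design and down in the bound. By (A3), this changes only the constants below.

We can now state the main result.

**Theorem 3.** *Assume* (A1)–(A3). *The algorithm returns a feasible design and a bound $L\le\inf(\mathrm W)$ such that the design costs at most $RL$, where $R$ is as follows.*

(i) *In every graph, in expected polynomial time,*

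$$R=O\big(\log^2n\,\log2\Delta\;(\rho\log n\,\log2\Delta\,\log M)^\sigma\big)=O(\rho^\sigma\log^{3+3\sigma}N).$$

(ii) *In planar graphs, and in graphs excluding any fixed minor, in deterministic polynomial time,*

$$R=O\big(\log2\Delta\;(\rho\log2\Delta\,\log M)^\sigma\big)=O(\rho^\sigma\log^{1+2\sigma}N).$$

**Proof.** *The bound.* By (R2), $y_i=1/\nu$ is feasible for (D). Every design also costs at least $\sum_e\ell_ec(\kappa_e^0)$. So $L\le\inf(\mathrm W)$ by Theorem 2.

*Feasibility.* By Theorem 1(ii) and (A2), it suffices to verify $(\mathrm C_\eta)$, since heads can be shifted by a constant. Let $b\in U$ have size $m>0$, entries in $A$ and exits in $B$. Let $f=1$ on $A$ and $f=0$ on $B$. Denote by $\delta_i$ the absolute difference of $f$ between the ends of $P_i$. We have $a_e\ge k_e\ell_e^{-1/\alpha}$, so Jensen's inequality along each path gives

$$\mathcal E(f)\ge\sum_i\kappa_i\sum_{e\in P_i}\ell_e^{-1/\alpha}|\nabla_ef|^{1+1/\alpha}\ge\sum_i\kappa_i|P_i|^{-1/\alpha}\delta_i^{1+1/\alpha}=\Big(\frac K\eta\Big)^{1/\alpha}\sum_i2g_i\,\delta_i^{1+1/\alpha}.\tag{9}$$

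Give each pair of an entry $u$ and an exit $v$ the weight $b_u^+b_v^-/m$, and fix a route for it. The weights add up to $m$. A route uses main $i$ only if that main separates the pair. So the pairs using main $i$ have total weight at most

$$\frac{b^+(A_i)\,b^-(B_i)+b^+(B_i)\,b^-(A_i)}m\le2g_i.$$

Here each product is at most $m$ times its smaller factor, and that factor is at most $g_i$ by (4).

Along a route we have $\sum\delta_i\ge1$ with at most $K$ terms, so $\sum\delta_i^{1+1/\alpha}\ge K^{-1/\alpha}$. Adding these inequalities with the weights of the pairs yields

$$\sum_i2g_i\,\delta_i^{1+1/\alpha}\ge mK^{-1/\alpha}.$$

By (9), $\mathcal E(f)\ge m\eta^{-1/\alpha}$. This proves $(\mathrm C_\eta)$.

*The cost.* Let $t=4(4K\lambda\rho\log2M)^{1/\alpha}$. By (R1), $\kappa_i\le t\,g_i\big(r_i/(2\rho H)\big)^{1/\alpha}$. Hence (A3) and (6) give $|P_i|\,c(\kappa_i)\le4\lambda t^\theta w_i$. By subadditivity, the design costs at most

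$$2\sum_e\ell_ec(\kappa_e^0)+2\sum_i|P_i|\,c(\kappa_i)\le(2+8\lambda\nu t^\theta)L.$$

Thus $R=O\big(\lambda\nu(K\lambda\rho\log M)^\sigma\big)$. Lemma 3 gives (i), and Lemma 2 with the covers of [1] gives (ii). □

**Remark.** With the covers of [4], Lemma 2 gives a deterministic algorithm for all graphs, at the price of a higher power of $\log n$. No version of the algorithm solves the hydraulic equations or enumerates the loadings.

## 5. Showing that the gap cannot be closed

In this section the prices follow the power law and $\kappa^0_e=0$. To approximate (W) within a factor means to compute its value within that factor.

We use a gadget of the kind employed in [13] for disjoint connected subgraphs. Take a formula in conjunctive normal form with $k$ variables and $m$ nonempty clauses. The gadget has a node $x$, nodes $y=u_0,u_1,\dots,u_k=z$, a node for each literal and a node for each clause. Both literals of variable $i$ are adjacent to $u_{i-1}$, $u_i$ and $x$. Each clause is adjacent to its literals.

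**Lemma 4.** *The formula is satisfiable if and only if the gadget contains a $y$–$z$ path and, node-disjoint from it, a connected subgraph containing $x$ and all clauses.*

**Proof.** Given a satisfying assignment, lead the path through the false literals and join the clauses to $x$ through true literals. Conversely, a path avoiding $x$ and the clauses contains exactly one literal of each variable. Declare these literals false. Each clause has a neighbour off the path, and that neighbour is a true literal. □

**Theorem 4.** *Let $U$ be the down-closure of a single loading with a single entry. There is a constant $\gamma=\gamma(\alpha,\theta)>0$ such that it is NP-hard to approximate* (W)

(i) *within $\gamma(\log N/\log\log N)^\sigma$, on instances with $\rho=1$;*

(ii) *within $\gamma\rho^\sigma$, on instances with $\rho=n$ and $N=n^{O(1)}$.*

**Proof.** Let $J,\rho\ge1$ be integers, and let $W$ be the maximum of $J$, $\rho$ and the number of links in the gadget. Put

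$$\Lambda=2W^4,\qquad D=\lceil(32W^2\Lambda^2)^{1/\theta}\rceil,\qquad d_j=D^{J+1-j}.$$

Choose powers of two $l_j$ with $1\le l_j^{1+\sigma}d_j^\theta\le4$.

Take an entry $z_0$ and $J$ copies of the gadget, with distinguished nodes $x_j,y_j,z_j$. The links of copy $j$ have length $l_j/\Lambda$. Join $z_{j-1}$ to $x_j$ by a *short* link of length $l_j$, and to $y_j$ by a *long* link of length $\Lambda l_j$. Each clause of copy $j$ has demand $d_j/m$, and $z_J$ has demand $1$. The head interval is $[-1,0]$ at $z_J$ and $[-\rho,0]$ elsewhere.

*Suppose the formula is satisfiable.* In each copy use the path of Lemma 4, together with a minimal tree, disjoint from the path, that joins $x_j$ to the clauses. With the short and long links, these form a tree rooted at $z_0$. Short link $j$ carries $d_j$, long link $j$ carries at most $2d_j/D$, and each link of copy $j$ carries at most $d_j$.

Size the pipes for a head loss of $\rho/4$ on short links, $1/(4W)$ on long links and $1/(4W^2)$ on gadget links. The loss from $z_0$ to $z_J$ is then at most $1/2$, and the loss to any node is at most $1/2+\rho/2\le\rho$. Smaller loadings give smaller losses, so the design is feasible. By (7), level $j$ costs at most

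$$16\rho^{-\sigma}+32W\Lambda^2D^{-\theta}+16W^3/\Lambda\le16\rho^{-\sigma}+9/W\le25\rho^{-\sigma}.$$

Hence $\inf(\mathrm W)\le25J\rho^{-\sigma}$.

*Suppose the formula is unsatisfiable.* We claim that every feasible design costs at least $J^{1+\sigma}/2$. We may assume that it costs at most $W^2$. Under the full loading, (7) shows that the flow $q$ on long link $j$ satisfies

$$(|q|/d_j)^\theta\le W^2\rho^\sigma/\Lambda\le1/(2W).$$

So $|q|\le d_j/(2W)<d_j/m$, and short link $j$ carries at least $d_j/2$.

The flow decomposes into paths from $z_0$ along which the head decreases. Each clause of copy $j$ demands more than $|q|$, so it is the end of such a path through short link $j$. The portions of these paths from $x_j$ onward form a connected subgraph $S_j$ of copy $j$. This subgraph contains $x_j$ and all the clauses, and $h\le h(x_j)$ on it.

A flow path to $z_J$ enters copy $j$ at $x_j$ or at $y_j$ and leaves it at $z_j$. By Lemma 4, it meets $S_j$ in either case. Hence $h(z_j)\le h(x_j)$. The losses $\eta_j=h(z_{j-1})-h(x_j)>0$ therefore satisfy

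$$\sum_j\eta_j\le h(z_0)-h(z_J)\le1.$$

By (7) and convexity, the short links cost at least $\frac12\sum_j\eta_j^{-\sigma}\ge J^{1+\sigma}/2$, as claimed.

The two cases differ by a factor $(\rho J)^\sigma/50$, and $\log N=O(J\log W)$. For (i), take $\rho=1$ and let $J$ be the number of links in the gadget; then $\log N/\log\log N=O(J)$. For (ii), take $J=1$ and $\rho=n$. □

By (ii), no polynomial algorithm achieves $\rho^{\sigma'}\log^{O(1)}N$ with $\sigma'<\sigma$, unless P = NP. We next show that down-closedness cannot be dropped.

**Theorem 5.** *If $U$ may be an arbitrary set of two loadings, then for every $\delta>0$ it is NP-hard to approximate* (W) *within $n^{\sigma-\delta}$. This holds even when $\rho=1$ and all data are ratios of polynomially bounded integers.*

**Proof.** Let the gadget have $W$ links, each of length $1/(2W^2)$. Take a node $z_0$ and $J$ copies of the gadget. Join $z_{j-1}$ to $x_j$ by a link of length $1$; these links are bridges. All head intervals are $[0,1]$. For $j=1,\dots,J$:

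- in the first loading, $z_{j-1}$ supplies one unit and each clause of copy $j$ withdraws $1/m$;
- in the second loading, $y_j$ supplies one unit and $z_j$ withdraws one unit.

Each bridge carries one unit under the first loading and nothing under the second.

If the formula is satisfiable, use the bridges and the disjoint path and tree in each copy. Size the bridges for a loss of $1/2$ and the gadget links for a loss of $1/(2W)$. Each component of this design consists of at most one path, one bridge and one tree, and has head range at most $1$ under either loading. By (7), the cost is at most $3J$.

Now let the formula be unsatisfiable, and take any feasible design. Within copy $j$, the first loading forces $x_j$ to be connected to all clauses, and the second forces $y_j$ to be connected to $z_j$. By Lemma 4, $x_j$ and $z_j$ are then connected within the copy. Under the first loading, $x_j$ is the only node with a positive net injection into the copy. So $h(z_j)\le h(x_j)$ by the maximum principle. The losses on the bridges thus add up to at most $1$, and the cost is at least $J^{1+\sigma}$.

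The ratio is $J^\sigma/3$, and $n=O(JW)$. Taking for $J$ a sufficiently large fixed power of $W$ completes the proof. □

## 6. Application — water distribution under several loadings

Let a reservoir $o$ have the fixed head $\bar h$. Let every other node $v$ require a head of at least $\underline h_v<\bar h$. Let the demand vector $d\ge0$ range over a finite list or a polytope $\mathcal D$, for instance a base demand together with a fire at any one node. Put

$$H=\bar h-\max_v\underline h_v,\qquad\rho H=\bar h-\min_v\underline h_v.$$

**Lemma 5.** *Let $h$ and $h'$ realize demands $d\ge d'\ge0$, with $h_o=h'_o=\bar h$. Then $h\le h'\le\bar h$ on the component of the reservoir.*

**Proof.** Let $S$ be the set of nodes of this component with $h'<h$; it does not contain $o$. If $S\neq\emptyset$, then by (1) its net outflow is strictly smaller under $h'$ than under $h$. This says $-d'(S)<-d(S)$, a contradiction. Comparing $d'$ with zero demand gives $h'\le\bar h$. □

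The water problem is therefore equivalent to (W) with $I_v=[\underline h_v,\bar h]$, $I_o=[\bar h-H,\bar h]$, and $U$ the down-closure of the given loadings. Indeed, Lemma 5 gives one direction, and raising all heads by a constant gives the other. For $o\in A$ we have $g(A,B)=\max_{d\in\mathcal D}d(B)$, and $g(A,B)=0$ if neither set contains $o$. So (A1) and (A2) hold. For $M$ we may take the largest total demand divided by the smallest positive peak demand of a node, or $2$ if that is larger.

**Example 3.** Under the Hazen–Williams law, head loss varies as the diameter to the power $-4.87$. Suppose that all diameters are available and that price varies as the diameter to the power $1.5$, the exponent used in [10]. Then $\sigma=1.5/4.87<0.31$. On a planar layout, Theorem 3 certifies the ratio $O(\rho^{0.31}\log^{1.62}N)$, whatever the numbers of loops and loadings.

For linear prices, the exponent in Theorem 4(i) is exact.

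**Theorem 6.** *Consider the water problem with one reservoir, a finite list $\mathcal D$ and power-law prices with $\theta=1$. In every graph, a feasible design of cost $O\big((\rho\log M)^{1/\alpha}\big)\cdot\inf(\mathrm W)$ can be found in polynomial time.*

**Proof.** For each $d\in\mathcal D$ and each $v$ with $d_v>0$, introduce a flow $q^{dv}$ of value $d_v$ from $o$ to $v$, and shares $a_e^{dv}\ge0$. Minimize $\sum_e\ell_e^{1+1/\alpha}a_e$ subject to

$$\sum_va_e^{dv}\le a_e\quad\forall d,e,\qquad\sum_e\frac{|q_e^{dv}|^{\alpha+1}}{(a_e^{dv})^\alpha}\le\rho Hd_v\quad\forall d,v,\tag{10}$$

where $0/0=0$. This program is convex, and its inequalities become strict when the shares and the $a_e$ are suitably increased. The ellipsoid method finds a feasible point within a factor $2$ of the minimum in polynomial time.

Given a feasible design, decompose its flow $q$ for demand $d$ into paths. Let $q^{dv}$ be the part ending at $v$, and put $a_e^{dv}=a_eq_e^{dv}/q_e$. The second sum in (10) then equals $d_v(h_o-h_v)\le\rho Hd_v$. By (7), link $e$ costs at least $\ell_e^{1+1/\alpha}a_e$. So the minimum is at most $\inf(\mathrm W)$.

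Conversely, let (10) hold, and let $f_o=1$ and $f=0$ on $B$. For $v\in B$ with $d_v>0$ we have $d_v=\sum_eq_e^{dv}\nabla_ef$, and Hölder's inequality gives

$$\sum_ea_e^{dv}|\nabla_ef|^{1+1/\alpha}\ge d_v(\rho H)^{-1/\alpha}.$$

Summing over $v\in B$ shows that the coefficients $a_e$ satisfy $(\mathrm C_{\rho H})$.

Install on link $e$ the conductance $\kappa_e^0+(\rho H\ell_e/\eta)^{1/\alpha}a_e$, with $\eta$ as in Step 2. This design satisfies $(\mathrm C_\eta)$, so it is feasible by Theorem 1. Its cost is at most $\big(1+2(\rho H/\eta)^{1/\alpha}\big)\inf(\mathrm W)$. □

## References

[1] I. Abraham, C. Gavoille, D. Malkhi and U. Wieder, "Strong-diameter decompositions of minor free graphs," *Theory of Computing Systems* 47 (2010) 837–855.

[2] E. Alperovits and U. Shamir, "Design of optimal water distribution systems," *Water Resources Research* 13 (1977) 885–900.

[3] B. Awerbuch and Y. Azar, "Buy-at-bulk network design," in: *Proceedings of the 38th FOCS* (1997) 542–547.

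[4] B. Awerbuch and D. Peleg, "Sparse partitions," in: *Proceedings of the 31st FOCS* (1990) 503–513.

[5] A. Ben-Tal, G. Eiger and V. Gershovitz, "Global minimization by reducing the duality gap," *Mathematical Programming* 63 (1994) 193–212.

[6] P. Börner, M. Klimm, A. Lutz, M.E. Pfetsch, M. Skutella and L. Strubberg, "Valid cuts for the design of potential-based flow networks," arXiv:2503.22327 (2025).

[7] P.H. Chan, L.C. Lau, A. Schild, S.C. Wong and H. Zhou, "Network design for s-t effective resistance," *ACM Transactions on Algorithms* 18 (2022).

[8] G. Eiger, U. Shamir and A. Ben-Tal, "Optimal design of water distribution networks," *Water Resources Research* 30 (1994) 2637–2646.

[9] J. Fakcharoenphol, S. Rao and K. Talwar, "A tight bound on approximating arbitrary metrics by tree metrics," *Journal of Computer and System Sciences* 69 (2004) 485–497.

[10] O. Fujiwara and D.B. Khang, "A two-phase decomposition method for optimal design of looped water distribution networks," *Water Resources Research* 26 (1990) 539–549.

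[11] M. Gairing, T. Harks and M. Klimm, "Complexity and approximation of the continuous network design problem," arXiv:1307.4258 (2013).

[12] A. Gupta, M.T. Hajiaghayi and H. Räcke, "Oblivious network design," in: *Proceedings of the 17th SODA* (2006) 970–979.

[13] P. van 't Hof, D. Paulusma and G.J. Woeginger, "Partitioning graphs into connected parts," *Theoretical Computer Science* 410 (2009) 4834–4843.

[14] M. Jünger and W. Pulleyblank, "New primal and dual matching heuristics," *Algorithmica* 13 (1995).

[15] V. Maz'ya, *Sobolev Spaces*, 2nd ed. (Springer, Berlin, 2011).

[16] M. Mendel and A. Naor, "Ramsey partitions and proximity data structures," *Journal of the European Mathematical Society* 9 (2007) 253–275.

[17] C.St.J.A. Nash-Williams, "Random walk and electric currents in networks," *Proceedings of the Cambridge Philosophical Society* 55 (1959) 181–194.

[18] A.U. Raghunathan, "Global optimization of nonlinear network design," *SIAM Journal on Optimization* 23 (2013) 268–295.

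[19] G. Stampacchia, "Le problème de Dirichlet pour les équations elliptiques du second ordre à coefficients discontinus," *Annales de l'Institut Fourier* 15 (1965) 189–257.

[20] J. Thürauf, J. Grübel and M. Schmidt, "Adjustable robust nonlinear network design without controllable elements under load scenario uncertainties," arXiv:2405.17867 (2024).

[21] C. Wallisch, A. Benigni, C. Hartmann and L. Kellerhals, "Approximability of electrical distribution network reconfiguration for general graphs," arXiv:2607.07600 (2026).

[22] D.F. Yates, A.B. Templeman and T.B. Boffey, "The computational complexity of the problem of determining least capital cost designs for water supply networks," *Engineering Optimization* 7 (1984) 143–155.
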